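\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Finite fuel games on resource networks]{Open-loop Nash equilibria for convex finite fuel games on arbitrary resource networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $N$-player finite fuel game of Guo, Tang and Xu, in which players steer a nondegenerate Brownian motion by two-sided singular controls and draw on a network of shared resources. Jumps at the same instant are carried out in succession. Assuming that each player's marginal cost is Lipschitz and strongly increasing in her own position, we prove that an open-loop Nash equilibrium (NE) exists in the weak formulation, for every $N$, every network and every initial state. If the costs have a convex potential and each player has one resource, there is an NE that is adapted to the noise and is reflected, possibly with jumps, at a free boundary moving with the fuel. The earlier existence theorem rests on a geometric hypothesis, which we show is never satisfied when $N\ge3$.
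\end{abstract}

\maketitle

\section{Introduction}

In the finite fuel problem of Bene\v{s}, Shepp and Witsenhausen \cite{BSW} and Karatzas \cite{K83}, a controller keeps a Brownian motion near the origin with a limited total amount of pushing. Guo, Tang and Xu \cite{GTX} turned this problem into a game. Player $i\in\{1,\dots,N\}$ controls a position $X^i$ and minimizes
\[
\E\int_0^\infty e^{-\alpha t}h^i(X^1_t,\dots,X^N_t)\,dt .
\]
The fuel comes from $M$ resources. A matrix $A\in\{0,1\}^{N\times M}$ records who may use which resource, and a player draws on her resources in proportion to their current levels. This is game $\pmb C$. Its extreme cases are the pooling game $\pmb{C_p}$, with one common resource, and the dividing game $\pmb{C_d}$, with one private resource per player.

The main result of \cite{GTX} is Theorem 6.1 there, with Theorems 4.3 and 5.1 as special cases. It asserts the existence of a Nash equilibrium (NE), with an explicit value, under three assumptions. The noises are independent standard Brownian motions (H1$'$). The costs are $h^i(x)=h(x^i-\frac1N\sum_lx^l)$, where $h\ge0$ is even and $h''$ is bounded, bounded away from zero and nonincreasing on $\R_+$ (H2$'$). Finally, one jump of one player always brings the state into an explicit common waiting region (H3).

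In this paper we remove the third assumption and weaken the other two. The removal is essential, because H3 turns out to fail for every network as soon as there are three players.

\smallskip
\paragraph{\bf Main contributions.}
We allow any constant drift, any constant invertible volatility matrix, and any continuous costs of quadratic growth such that $\partial_ih^i$ is Lipschitz and strongly increasing in $x^i$. As in \cite[Definition 2.1]{GTX}, a player deviates against the fixed control processes of her opponents. Jumps at the same instant are carried out in succession.

(i) Game $\pmb C$ has an NE in the weak formulation for every $N$, $M$, $A$ and initial state (Theorem \ref{thm:main}). No symmetry, submodularity, monotonicity or smallness is required of the interaction. In this NE each player spends fuel only at optimal stopping times for her marginal gain, and her marginal cost stays bounded while she has fuel. All resources run out at a time with exponential tails. On any given probability space there are $\eps$-NEs that are adapted to the noise and have no simultaneous jumps (Proposition \ref{prop:approx}).

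(ii) Suppose that the costs have a convex potential and that each player has one resource. This covers $\pmb{C_p}$ and $\pmb{C_d}$ with quadratic $h$, for all $N$. Then there is an NE adapted to the noise, and it is reflected at the moving free boundary of a convex $C^{1,1}$ function (Theorem \ref{thm:potential}). In $\pmb{C_d}$ with quadratic $h$, all NEs have the same relative positions and the same values.

(iii) Under H1$'$ and H2$'$ we give an explicit NE of the two-player game for every $A$, which recovers the value found in \cite{GTX} for two-player pooling (Proposition \ref{prop:two}). For $N\ge3$ we prove that H3 cannot hold. We also show that the explicit value of \cite{GTX} does not survive its removal, in either $\pmb{C_p}$ or $\pmb{C_d}$ (Proposition \ref{prop:obstruction}). This is why (i) and (ii) are not stated in terms of that formula.

We make no claim about feedback equilibria for $N\ge3$. We also do not prove that the NE in (i) is adapted to the noise, or that the controls in (i) and (ii) are continuous after time zero.

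The main difficulty in (i) is that proportional consumption makes a player's admissible set depend on the timing of the other controls. We avoid best responses altogether. In a discrete model we take as unknowns the \emph{fractions} of available fuel that the players spend. These range over a product of simplices, and we compare each with an optimal stopping problem. A fixed point supplies Lagrange multipliers with a uniform $L^2$ bound, and the optimality conditions pass to the weak limit.

\smallskip
\paragraph{\bf Related work.}
After \cite{GTX}, the closest existence results are the following two. Dianetti and Ferrari \cite{DF20} treat monotone controls and submodular costs on a finite horizon, allowing individual fuel bounds. They also obtain weak equilibria by passing to the limit in first-order conditions, a strategy that we follow. Dianetti \cite{D23} treats two-sided controls with quadratic costs under a positive definiteness condition, without a fuel constraint. Neither work has shared resources. Guo and Xu \cite{GX} study the game with unlimited fuel. For mean field games see Fu and Horst \cite{FH} and Campi, De Angelis, Ghio and Livieri \cite{CDGL}; the latter obtain approximate equilibria of large monotone finite fuel games.

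Expressing the multiplier of a fuel constraint through a Snell envelope is an idea of Bank \cite{Bank}; see also Chiarolla, Ferrari and Riedel \cite{CFR}. The reading of a bounded increasing process as a randomized stopping time is familiar from stopping games \cite{TV}. Section \ref{sec:potential} uses the potential method \cite{MS} and selects an equilibrium with common multipliers, in the spirit of Rosen \cite{Rosen}. It leads to a multidimensional finite fuel problem of the kind studied by Bridge and Shreve \cite{BS}. Reflection with possible jumps along the boundary appears, without a fuel variable, in \cite{Kruk,DF23}. Chen and Qian \cite{CQ} prove higher regularity for uniformly elliptic problems with constant gradient constraints. The coordinates in Appendix A are those of Owen's multilinear extension \cite{Owen}.

\smallskip
\paragraph{\bf Notations and organization.}
We write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors. Integrals against controls include a possible atom at time zero. Martingales are taken c\`adl\`ag, and $0/0=0$. Statements of \cite{GTX} are numbered as in the arXiv version.

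Section \ref{sec:setup} defines the game, and Section \ref{sec:verification} gives a verification theorem and the basic estimates. Section \ref{sec:potential} treats $\pmb{C_p}$ and $\pmb{C_d}$ with a potential. Section \ref{sec:general}, which is independent of Section \ref{sec:potential}, proves the main theorem. Section \ref{sec:compare} compares the results with the explicit solution of \cite{GTX}.

\section{Problem Setup}\label{sec:setup}

{\bf Controlled dynamics.}
A \emph{basis} is a filtered probability space that satisfies the usual conditions and carries an $N$-dimensional $(\F_t)$-Brownian motion $B$. A \emph{control} is a pair $\eta=(\eta^+,\eta^-)$ of adapted nondecreasing c\`adl\`ag processes with $\eta^\pm_{0-}=0$. We write $\eta_t=\eta^+_t-\eta^-_t$ and $\check\eta_t=\eta^+_t+\eta^-_t$. Under a profile $\xi=(\xi^1,\dots,\xi^N)$ of controls, the positions are
\[
X_t=U_t+\xi_t,\qquad U_t:=x+bt+\sigma B_t .
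\]
\begin{enumerate}[font=\bfseries,leftmargin=1.6cm]
\item[H1$''$.] The drift $b\in\R^N$ is constant, and $\sigma\in\R^{N\times N}$ is constant and invertible.
\end{enumerate}

\smallskip
{\bf Game objective.}
Given $\alpha>0$, player $i$ minimizes $J^i(\xi):=\E\int_0^\infty e^{-\alpha t}h^i(X_t)\,dt$.
\begin{enumerate}[font=\bfseries,leftmargin=1.6cm]
\item[H2$''$.] Each $h^i:\R^N\to\R_+$ is continuous, has at most quadratic growth and is differentiable in $x^i$. There are $k,K>0$ such that $g^i:=\partial_ih^i$ is $K$-Lipschitz on $\R^N$ and $g^i(x+se_i)-g^i(x)\ge ks$ for all $x$ and all $s\ge0$.
\end{enumerate}
These two assumptions are in force throughout. They follow from H1$'$ and H2$'$.

\smallskip
{\bf Admissible control policies.}
Let $A=(a_{ij})\in\{0,1\}^{N\times M}$ have no zero row and no zero column. For resource levels $y\in\R^M_+$ put
\[
R^i(y):=\sum_ja_{ij}y^j,\qquad \bar y:=\sum_jy^j .
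\]
A \emph{move} of player $i$, of size $s\in[0,R^i(y)]$, adds $s$ to her consumption and multiplies every $y^j$ with $a_{ij}=1$ by $1-s/R^i(y)$.

Let $c$ be a nondecreasing c\`adl\`ag path in $\R^N_+$ and $Y$ a nonincreasing c\`adl\`ag path in $\R_+^M$, with $(c,Y)_{0-}=(0,y)$. The pair is \emph{feasible} if the following two conditions hold.
\begin{enumerate}[leftmargin=1.6cm]
\item[(F1)] The continuous parts satisfy
\[
dY^{j,\rm cont}_t=-\sum_i\frac{a_{ij}Y^j_t}{R^i(Y_t)}\,dc^{i,\rm cont}_t,\qquad 1_{\{R^i(Y_t)=0\}}\,dc^{i,\rm cont}_t=0 .
\]
\item[(F2)] For each $t\ge0$, finitely many successive moves lead from $(c,Y)_{t-}$ to $(c,Y)_t$.
\end{enumerate}
A profile $\xi$ is \emph{admissible} if $(\check\xi,Y)$ is a.s.\ feasible for some adapted process $Y$. In that case
\begin{equation}\label{eq:conservation}
\sum_i\check\xi^i_t+\sum_jY^j_t=\bar y,\qquad\text{and}\qquad \check\xi^i_\infty=\check\xi^i_t\ \text{ whenever }R^i(Y_t)=0 .
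\end{equation}
In particular $|X_t-U_t|\le\bar y$.

This is the allocation rule of \cite{GTX}. That paper formally excludes simultaneous jumps, and explains that players who wish to jump together are to be put in sequence. Condition (F2) makes the sequencing part of the definition; a player may appear in the sequence more than once. Some convention of this kind is necessary, since a literal ban destroys existence already for two players (Section \ref{sec:two}).

The following closure property is proved in Appendix A.

\begin{lemma}\label{lem:closed}
Let $(c^n,Y^n)$ be feasible pairs that are piecewise constant with finitely many jumps. If they converge at a.e.\ $t$ to a pair $(c,Y)$ of monotone c\`adl\`ag paths, then $(c,Y)$ is feasible.
\end{lemma}

{\bf Game criterion.}
As in \cite{GTX}, we use the weak formulation, so the basis is part of the solution.

\begin{definition}
An admissible profile $\xi$ on a basis is an $\eps$-NE if $J^i(\xi)\le J^i(\xi^{-i},\eta)+\eps$ for every $i$ and every control $\eta$ on that basis such that $(\xi^{-i},\eta)$ is admissible. It is an NE if this holds with $\eps=0$.
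\end{definition}

\section{NE Game Solution: Verification Theorem and Exhaustion of Resources}\label{sec:verification}

\subsection{Verification Theorem}
Given an admissible profile $\xi$, define
\[
G^i_t:=\int_t^\infty e^{-\alpha s}g^i(X_s)\,ds,\qquad p^i_t:=\E[G^i_t\mid\F_t],\qquad G^i_\infty=p^i_\infty=0 .
\]
Then $p^i_t+\int_0^te^{-\alpha s}g^i(X_s)\,ds$ is an $L^2$-bounded martingale. To first order, player $i$ gains $|p^i_t|$ per unit of fuel spent at time $t$.

A \emph{price} for player $i$ is a martingale $\lambda^i_t=\E[\Lambda^i\mid\F_t]$, with $\Lambda^i\ge0$ integrable, such that $|p^i|\le\lambda^i$. The \emph{slack} of a bounded control $\eta$ is
\[
\D^i(\eta):=\E\int(\lambda^i_t+p^i_t)\,d\eta^+_t+\E\int(\lambda^i_t-p^i_t)\,d\eta^-_t\ \ge0 .
\]
It vanishes exactly when $d\eta^\pm$ is a.s.\ carried by $\{p^i=\mp\lambda^i\}$. Optional projection and Fubini's theorem give
\begin{equation}\label{eq:slack}
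\D^i(\eta)=\E\Big[\Lambda^i\check\eta_\infty+\int G^i_t\,d\eta_t\Big]
=\E\Big[\Lambda^i\check\eta_\infty+\int_0^\infty e^{-\alpha t}g^i(X_t)\eta_t\,dt\Big].
\end{equation}

\begin{theorem}[Verification theorem]\label{thm:verification}
Let $\xi$ be admissible with $Y_\infty=0$ a.s. If every player $i$ has a price for which $\D^i(\xi^i)\le\eps$, then $\xi$ is an $\eps$-NE.
\end{theorem}

\begin{proof}
Let $(\xi^{-i},\eta)$ be admissible. By \eqref{eq:conservation} its total consumption is at most $\bar y$, while that of $\xi$ equals $\bar y$. Hence $\check\eta_\infty\le\check\xi^i_\infty$. By convexity of $h^i$ in $x^i$ and by \eqref{eq:slack},
\begin{align*}
J^i(\xi^{-i},\eta)-J^i(\xi)&\ge\E\int_0^\infty e^{-\alpha t}g^i(X_t)(\eta_t-\xi^i_t)\,dt\\
&=\D^i(\eta)-\D^i(\xi^i)+\E\big[\Lambda^i(\check\xi^i_\infty-\check\eta_\infty)\big]\ge-\eps .\qedhere
\end{align*}
\end{proof}

The proof covers every deviation that respects the total amount of fuel, however its jumps are ordered.

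\subsection{Exhaustion of Resources}
The next lemma will supply the condition $Y_\infty=0$. In it, constants depend only on $\alpha,k,K,b,\sigma$ and $\bar y$.

\begin{lemma}\label{lem:exhaust}
Let $\xi$ be admissible, let $I$ be a nonempty set of players, and put $q:=\max_{i\in I}|p^i|$. Let $\lambda\ge q$ be a uniformly integrable martingale, and let $\rho$ be a $[0,\infty]$-valued stopping time with $\lambda_\rho=q_\rho$. Then, for a constant $C$:
\begin{enumerate}[label=(\alph*)]
\item a.s., $\lambda_t>0$ for all $t<\infty$;
\item $\PP(\rho>t)\le Ce^{-t/C}$ for all $t\ge0$;
\item if $I=\{i\}$, then a.s.\ $|g^i(X_t)|\le C$ for all $t<\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma:=\alpha^{-1}\max_{i\in I}|g^i|$. Since $|X-U|\le\bar y$,
\begin{equation}\label{eq:pbound}
\big|e^{\alpha t}p^i_t-\alpha^{-1}g^i(U_t)\big|\le C_0:=K\int_0^\infty e^{-\alpha s}\big(\bar y+\E|U_s-x|\big)\,ds .
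\end{equation}
Thus $|e^{\alpha t}q_t-\gamma(U_t)|\le C_0$. Let $T$ be a stopping time. On $\{T<\rho\}$ we have $\lambda_T=\E[q_\rho\mid\F_T]$, so the strong Markov property of $U$ gives
\[
\gamma(U_T)-C_0\le e^{\alpha T}q_T\le e^{\alpha T}\lambda_T\le\gamma(U_T)\,\E[e^{-\alpha(\rho-T)}\mid\F_T]+C_1 ,
\]
where $C_1:=C_0+\alpha^{-1}K\,\E\sup_se^{-\alpha s}|U_s-x|$. With $C_2:=C_0+C_1$, it follows that on $\{T<\rho\}$
\begin{equation}\label{eq:two}
\gamma(U_T)\,\E[1-e^{-\alpha(\rho-T)}\mid\F_T]\le C_2,\qquad \lambda_T-q_T\le C_2e^{-\alpha T}.
\end{equation}

Fix $i\in I$. Given $\F_t$ and the other coordinates of $U_{t+s}$, the variable $U^i_{t+s}$ is Gaussian, and its variance is a fixed positive multiple of $s$. By H2$''$, the inequality $\gamma(U_{t+s})\le L$ confines it to an interval of length at most $2\alpha L/k$. Therefore
\begin{equation}\label{eq:anti}
\PP\big(\gamma(U_{t+s})\le L\mid\F_t\big)\le C_3L/\sqrt s .
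\end{equation}

(a) By \eqref{eq:anti}, a.s.\ $\gamma(U_m)>C_0$ for infinitely many integers $m$. For these $m$ we have $\lambda_m\ge q_m>0$. A nonnegative martingale that reaches zero stays there, so (a) follows.

(b) Use \eqref{eq:anti} and the first inequality of \eqref{eq:two} at $T=t+s$. They give
\[
\PP(\rho>t+s+1)\le\Big(\frac{C_3L}{\sqrt s}+\frac{C_2}{L(1-e^{-\alpha})}\Big)\PP(\rho>t).
\]
Choose $L$, and then $s$, so that the bracket is at most $1/2$, and iterate.

(c) Fix $t$ and $L>K+\alpha C_0$. Put
\[
F:=\{t<\rho,\ g^i(U_t)>L\},\qquad T:=\inf\{s\ge t:|U_s-U_t|=1\},\qquad m:=\E\Big[1_F\int_t^{T\wedge\rho}e^{-\alpha s}ds\Big].
\]
On $F$ and for $s\in[t,T]$, we have $g^i(X_s)\ge L-K(1+\bar y)$, and $p^i_s>0$ by \eqref{eq:pbound}. The process $Z:=\lambda-p^i$ is nonnegative and has drift $e^{-\alpha s}g^i(X_s)$. Hence
\[
\E[1_FZ_{T\wedge\rho}]\ge\big(L-K(1+\bar y)\big)m .
\]
On $F\cap\{\rho\le T\}$ we have $Z_\rho=0$. On $F\cap\{T<\rho\}$ we have $Z_T\le C_2e^{-\alpha T}$ by \eqref{eq:two}. By It\^o's formula,
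\[
\E[1_FZ_{T\wedge\rho}]\le C_2\,\E\big[1_Fe^{-\alpha(T\wedge\rho)}|U_{T\wedge\rho}-U_t|^2\big]\le C_2\big(2|b|+\operatorname{tr}\sigma\sigma^T\big)m .
\]
For a large constant $L$ this forces $m=0$. Since $T\wedge\rho>t$ on $F$, we get $\PP(F)=0$. The event $\{t<\rho,\ g^i(U_t)<-L\}$ is treated in the same way, with $Z=\lambda+p^i$. By continuity of $U$, a.s.\ $|g^i(U_t)|\le L$ for all $t<\rho$. Hence $|g^i(X_t)|\le L+K\bar y$ for these $t$.
\end{proof}

\section{Nash Equilibrium for Games $\pmb{C_p}$ and $\pmb{C_d}$ with a Potential}\label{sec:potential}

In this section only, we make the following additional assumption.
\begin{enumerate}[font=\bfseries,leftmargin=1.6cm]
\item[P.] Each player $i$ has access to exactly one resource $j(i)$, and $(g^1,\dots,g^N)=\nabla H$ for a convex function $H$.
\end{enumerate}
The first condition holds in $\pmb{C_p}$ and in $\pmb{C_d}$. The second holds for the costs of H2$'$ with quadratic $h$, where $H=\frac{N-1}N\sum_ih^i$. It also holds for all costs of H2$'$ when $N=2$, where $H=h^1=h^2$.

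Let $I_j:=\{i:j(i)=j\}$. A profile is now admissible if and only if $\sum_{i\in I_j}\check\xi^i_\infty\le y^j$ for all $j$. Put
\[
\mathcal H(x;\xi):=\E\int_0^\infty e^{-\alpha t}H(X_t)\,dt,\qquad V(x,y):=\inf_\xi\mathcal H(x;\xi),
\]
where the infimum is over admissible profiles adapted to the augmented filtration of $B$. We work in that filtration unless another basis is mentioned.

\subsection{Prices of the resources}
The admissible families $(\xi^{i\pm})_i$ form a bounded convex subset of $L^2(e^{-\alpha t}dt\otimes\PP)$. This set is closed, because an a.e.\ limit of adapted nondecreasing processes has an adapted nondecreasing c\`adl\`ag version. The functional $\mathcal H(x;\cdot)$ is convex and continuous, so it has a minimizer $\xi$. Fix one, and let $X$, $Y$ and $p$ be the associated processes. For a profile $\eta$ put
\[
\ell_j(\eta):=\sum_{i\in I_j}\E\int_0^\infty e^{-\alpha t}g^i(X_t)\eta^i_t\,dt .
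\]

\begin{lemma}\label{lem:prices}
Under {\bf P}, for each $j$ there is a continuous positive martingale $\lambda^j_t=\E[\Lambda^j\mid\F_t]$, with $\Lambda^j>0$ a.s., that is a price for every $i\in I_j$ and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item There is a profile $\eta^{(j)}$ that consumes one unit of resource $j$ and nothing else, with $\ell_j(\eta^{(j)})=-\lambda^j_0$.
\item We have $\ell_j(\xi)=-y^j\lambda_0^j$, and $\D^i(\xi^i)=0$ for $i\in I_j$. The process $Y^j$ reaches zero at a time with exponential tails.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $q:=\max_{i\in I_j}|p^i|$ is continuous, tends to zero, and has an integrable supremum. By \cite[Appendix D]{KS}, its Snell envelope has the form $S=\lambda^j-D$, with $S_\infty=0$. Here $\lambda^j$ is a uniformly integrable martingale, and $D$ is continuous, nondecreasing, zero at time zero, and increases only on $\{S=q\}$. The martingale is continuous because the filtration is Brownian.

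Let $\rho:=\inf\{t:D_t>0\}$. Then $\lambda^j_\rho=q_\rho$, both sides being zero on $\{\rho=\infty\}$. By Lemma \ref{lem:exhaust}, $\lambda^j$ is positive and $\rho$ has exponential tails. Hence $\Lambda^j:=\lambda^j_\infty=D_\infty>0$.

If $\eta$ is admissible for resource levels $y'$, then \eqref{eq:slack} gives
\begin{equation}\label{eq:ell}
\ell_j(\eta)+y'^j\lambda^j_0=\sum_{i\in I_j}\D^i(\eta^i)+\E\Big[\Lambda^j\Big(y'^j-\sum_{i\in I_j}\check\eta^i_\infty\Big)\Big]\ge0 .
\end{equation}
Define $\eta^{(j)}$ by letting the first $i\in I_j$ with $|p^i_\rho|=q_\rho$ jump by $-\operatorname{sgn}p^i_\rho$ at time $\rho$. Its slack is zero, so (a) follows from \eqref{eq:ell}.

By the first-order condition, $\xi$ minimizes each $\ell_j$ over the admissible profiles. Comparing with $y^j\eta^{(j)}$ shows that every term on the right of \eqref{eq:ell} vanishes when $\eta=\xi$ and $y'=y$. Thus the slacks are zero and $Y^j_\infty=0$. After $\rho$ we have $\lambda^j>S\ge q$, so no player of $I_j$ acts. Hence $Y^j_\rho=0$.
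\end{proof}

\subsection{NE for the $N$-player game}
We show below that $V$ is differentiable, one-sidedly in $y^j$ where $y^j=0$. Define the action regions and the common waiting region by
\[
\mathcal A_i^\pm:=\{\pm V_{x^i}+V_{y^{j(i)}}=0\},\qquad
\W:=\{(x,y):(x,y)\notin\mathcal A_i^+\cup\mathcal A_i^-\text{ for all $i$ with }y^{j(i)}>0\}.
\]
The boundary of the section of $\W$ at level $Y_t$ is the moving free boundary. Let $\mathcal L$ be the generator of $U$.

\begin{theorem}[NE for potential games]\label{thm:potential}
Assume {\bf H1$''$}, {\bf H2$''$} and {\bf P}, and let $N\ge1$.
\begin{enumerate}[label=(\roman*)]
\item The function $V$ is convex and has a Lipschitz gradient on $\R^N\times\R^M_+$. It satisfies $V_{y^j}<0$ and $|V_{x^i}|\le-V_{y^{j(i)}}$ everywhere, and $\mathcal LV-\alpha V+H=0$ in $\W$.
\item For every $(x,y)$, the $B$-adapted minimizer $\xi$ is an NE on every basis. Almost surely, $(X_t,Y_t)\in\overline\W$ for all $t\ge0$, and $d\xi^{i\mp}$ is carried by $\{t:(X_t,Y_t)\in\mathcal A_i^\pm\}$.
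\item On every basis, $V(x,y)$ is the minimum of $\mathcal H(x;\cdot)$ over all admissible profiles. All minimizers use up every resource and have the same process $\nabla H(X)$. In game $\pmb{C_d}$, the NEs are exactly the minimizers.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1} proves (iii) and the NE property. The processes $p$ and $\lambda=(\lambda^j)_j$ are conditional expectations of functionals of $B$. They are therefore the same on every basis, and \eqref{eq:ell} holds there too. Put
\[
\beta(z',z):=H(z')-H(z)-\nabla H(z)\cdot(z'-z)\in[0,C|z'-z|^2].
\]
Let $\eta$ be admissible for $(x',y')$, with positions $X'$. By Lemma \ref{lem:prices}(b),
\begin{equation}\label{eq:expansion}
\begin{split}
\mathcal H(x';\eta)&-V(x,y)-p_0\cdot(x'-x)+\lambda_0\cdot(y'-y)\\
&=\sum_j\big(\ell_j(\eta)+y'^j\lambda^j_0\big)+\E\int_0^\infty e^{-\alpha t}\beta(X'_t,X_t)\,dt\ \ge0 .
\end{split}
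\end{equation}
Taking $(x',y')=(x,y)$ shows that $\xi$ is a minimizer on every basis. If $\eta$ is another one, the right side vanishes. By \eqref{eq:ell} and $\Lambda^j>0$, the profile $\eta$ uses up every resource. Moreover $X'_t$ minimizes $\beta(\cdot,X_t)$, so $\nabla H(X'_t)=\nabla H(X_t)$.

A deviation of player $i$ changes $J^i$ and $\mathcal H$ by the same amount, so every minimizer is an NE. Conversely, let $\eta$ be an NE of $\pmb{C_d}$. Player $i$ may use any convex combination of $\eta^i$ and $\xi^i$, so $\E\int_0^\infty e^{-\alpha t}g^i(X'_t)(\xi^i_t-\eta^i_t)\,dt\ge0$. Summing over $i$ and using convexity of $H$ gives $\mathcal H(x;\xi)\ge\mathcal H(x;\eta)$.

\smallskip
{\bf Step 2} proves the regularity of $V$. Write $w=(x,y)$, $w'=(x',y')$ and $\pi(w):=(p_0,-\lambda_0)$. Build $\eta$ from $\xi$ as follows. If $y'^j<y^j$, multiply the controls of $I_j$ by $y'^j/y^j$. Otherwise add $(y'^j-y^j)\eta^{(j)}$ to them. Then $\eta$ is admissible for $y'$, $\ell_j(\eta)=-y'^j\lambda^j_0$, and $|X'-X|\le C|w'-w|$. So \eqref{eq:expansion} gives
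\begin{equation}\label{eq:taylor}
0\le V(w')-V(w)-\pi(w)\cdot(w'-w)\le C|w'-w|^2 ,
\end{equation}
with $C$ independent of $w$ and $w'$. Hence $V$ is convex and $\nabla V=\pi$. The two gradient inequalities in (i) follow from $\lambda^j_0>0$ and $|p^i_0|\le\lambda_0^{j(i)}$.

Let $r=|w'-w|$ and let $e$ be a coordinate vector. Applying \eqref{eq:taylor} to the pairs $(w,w')$, $(w,w'+re)$ and $(w',w'+re)$ gives $|(\pi(w)-\pi(w'))\cdot e|\le6Cr$. Thus $\nabla V$ is Lipschitz.

\smallskip
{\bf Step 3} identifies $p$ and $\lambda$ along the path. Let $\Gamma_t:=\E[\int_t^\infty e^{-\alpha s}H(X_s)\,ds\mid\F_t]$. Once the path of $B$ up to $t$ is frozen, the increments of $\xi$ after $t$ form an admissible profile for $Y_t$. Hence $\Gamma_t\ge e^{-\alpha t}V(X_t,Y_t)$.

Now start a minimizer for a deterministic point $(x',y')$ at time $t$, driven by $B_{t+\cdot}-B_t$, and call it $\eta$. Convexity of $H$ gives
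\begin{align*}
e^{-\alpha t}V(x',y')-\Gamma_t&\ge p_t\cdot(x'-X_t)+\E\Big[\int_{[t,\infty)}p_s\cdot d\eta_s-\int_{(t,\infty)}p_s\cdot d\xi_s\,\Big|\,\F_t\Big]\\
&\ge p_t\cdot(x'-X_t)-\lambda_t\cdot(y'-Y_t).
\end{align*}
The second line uses $|p^i|\le\lambda^{j(i)}$ for the integral against $\eta$, and zero slack together with $Y_\infty=0$ for the integral against $\xi$. By continuity of $V$ and right-continuity in $t$, these inequalities hold a.s.\ for all $t$, $x'$ and $y'$ at once. It follows that
\begin{equation}\label{eq:identify}
\Gamma_t=e^{-\alpha t}V(X_t,Y_t),\qquad p_t=e^{-\alpha t}\nabla_xV(X_t,Y_t),\qquad \lambda^j_t\ge-e^{-\alpha t}V_{y^j}(X_t,Y_t),
\end{equation}
with equality in the last relation when $Y^j_t>0$.

The measure $d\xi^{i\mp}$ is carried by $\{\pm p^i=\lambda^{j(i)}\}$. At such times \eqref{eq:identify} gives $\pm V_{x^i}\ge-V_{y^{j(i)}}\ge|V_{x^i}|$, so the state is in $\mathcal A_i^\pm$.

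\smallskip
{\bf Step 4} proves the equation in $\W$. Let $O$ be an open ball with $\overline O\times\{y\}\subset\W$, and let $x\in O$. Let $\tau$ be the exit time of $U$ from $O$, and put $T:=\inf\{t:Y_t\ne y\}$. If $T<\infty$, then $|p^i_T|=\lambda_T^{j(i)}$ for some $i$ with $y^{j(i)}>0$. Letting $t\uparrow T$ in \eqref{eq:identify}, or using Step 2 if $T=0$, we find $(U_T,y)\notin\W$. So $T>\tau$, and optional stopping gives
\[
V(x,y)=\E\Big[\int_0^\tau e^{-\alpha s}H(U_s)\,ds+e^{-\alpha\tau}V(U_\tau,y)\Big].
\]
As a function of $x\in O$, the right side is the classical solution of the Dirichlet problem for $\mathcal Lv-\alpha v+H=0$.

\smallskip
{\bf Step 5} shows that the state stays in $\overline\W$. We first claim that a.s.\ $g^i(X)$ does not vanish identically on any interval. By Blumenthal's zero-one law and Fubini's theorem, a.s.\ for a.e.\ $t$ there are $\delta_m\downarrow0$ with $(U_{t+\delta_m}-U_t)/\sqrt{\delta_m}\to e_i$. Also $\xi$ is differentiable at a.e.\ $t$. At a time with both properties, H2$''$ gives
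\[
g^i(X_{t+\delta_m})-g^i(X_t)\ge(k-o(1))\sqrt{\delta_m},
\]
which proves the claim.

The continuous semimartingale $\lambda^{j(i)}\mp p^i$ has drift $\pm e^{-\alpha t}g^i(X_t)$. If it vanished on an interval, its martingale part would be constant there, and its drift would vanish there. By the claim, its zero set is therefore nowhere dense. By \eqref{eq:identify}, the state lies in $\W$ at all times outside these $2N$ zero sets. Such times are dense, and right-continuity completes the proof.
\end{proof}

For quadratic $h$, the process $\nabla H(X)$ determines the relative positions $X^i-\frac1N\sum_lX^l$. So all NEs of $\pmb{C_d}$ have the same values. Moreover $\mathcal H$ is then a multiple of $\sum_iJ^i$, so the NE of Theorem \ref{thm:potential} minimizes the total cost.

\section{Nash Equilibrium for Game $\pmb C$}\label{sec:general}

We now drop assumption {\bf P}. Section \ref{sec:approx} constructs approximate equilibria together with their prices, and Section \ref{sec:limit} passes to the limit.

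\subsection{Approximate equilibria}\label{sec:approx}

\begin{proposition}\label{prop:approx}
Assume {\bf H1$''$} and {\bf H2$''$}, and fix $A$, $(x,y)$ and a basis. For every $\eps>0$ there is a $B$-adapted $\eps$-NE $\xi$ that consists of finitely many moves at distinct deterministic times. For each $i$ there are also a price $\E[\Lambda^i\mid\F_t]$, a bounded stopping time $\rho^i$ and an $\F_{\rho^i}$-measurable sign $\varsigma^i$ such that
\begin{equation}\label{eq:approx}
\D^i(\xi^i)\le\eps,\qquad R^i(Y_{\rho^i})=0,\qquad \E\big[\Lambda^i-\varsigma^iG^i_{\rho^i}\big]\le\eps,\qquad \E[(\Lambda^i)^2]\le C .
\end{equation}
The constant $C$ does not depend on $\eps$.
\end{proposition}

\begin{proof}
{\bf Step 1} sets up a finite model. Fix $\delta>0$, $n\in\mathbb N$ and a Borel map $Q:\R^N\to\R^N$ with finite range. Put
\[
\hat U_t:=x+\sum_{1\le m\le n\wedge(t/\delta)}Q\big(U_{m\delta}-U_{(m-1)\delta}\big),\qquad \G_m:=\sigma(\hat U_t:t\le m\delta).
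\]
The $\sigma$-fields $\G_0,\dots,\G_n$ are finite, and we ignore their null atoms. By independence of increments,
\begin{equation}\label{eq:immersion}
\E[Z\mid\F_{m\delta}]=\E[Z\mid\G_m]\qquad\text{for every $\G_n$-measurable }Z .
\end{equation}

A \emph{plan} $\theta$ assigns to each player $i$ and each round $m\in\{0,\dots,n\}$ a $\G_m$-measurable probability vector $(\theta^{i+}_m,\theta^{i-}_m,\theta^{i0}_m)$, with $\theta^{i0}_n=0$. The plans form a finite product of simplices. In each round the players take turns in the order of their indices. If player $i$ finds the amount $R$ available at her turn in round $m$, she makes an upward move of size $\Delta^{i+}_m:=\theta^{i+}_mR$ and then a downward move of size $\Delta^{i-}_m:=\theta^{i-}_mR$. Together these multiply each of her resources by $\theta_m^{i0}$. So every plan respects the allocation rule, and the sizes $\Delta^{i\pm}_m$ are polynomials in $\theta$.

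Define
\[
\hat\xi^{i\pm}_t:=\sum_{m\delta\le t}\Delta^{i\pm}_m,\qquad
\hat G^i_m:=\int_{m\delta}^\infty e^{-\alpha s}g^i(\hat U_s+\hat\xi_s)\,ds,\qquad \hat p^i_m:=\E[\hat G^i_m\mid\G_m].
\]
Define the Snell envelope $S^i$ and the value of waiting $W^i$ backwards by
\[
W^i_n:=0,\qquad S^i_m:=\max\{|\hat p^i_m|,W^i_m\},\qquad W^i_{m-1}:=\E[S^i_m\mid\G_{m-1}].
\]
All these quantities are continuous in $\theta$.

\smallskip
{\bf Step 2} finds a fixed point. Associate with $\theta$ the set of plans $\vartheta$ that maximize
\[
-\vartheta^{i+}_m\hat p^i_m+\vartheta^{i-}_m\hat p^i_m+\vartheta^{i0}_mW^i_m
\]
for each $i$, each $m$ and each atom of $\G_m$, where $\hat p$ and $W$ are computed from $\theta$. The maximum equals $S^i_m$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\theta$, which satisfies
\begin{equation}\label{eq:fixed}
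\Delta^{i\pm}_m>0\ \Longrightarrow\ \hat p^i_m=\mp S^i_m,\qquad\qquad S^i_m>W^i_m\ \Longrightarrow\ \theta^{i0}_m=0 .
\end{equation}

\smallskip
{\bf Step 3} constructs the multipliers. Fix $i$ and drop it from the notation. Let
\[
d_m:=S_m-W_m\ge0,\qquad \hat\Lambda:=\sum_{m=0}^nd_m,\qquad \nu:=\min\{m:d_m>0\}\wedge n .
\]
Then $\E[\sum_{l\ge m}d_l\mid\G_m]=S_m$. Hence
\begin{equation}\label{eq:dominate}
\E[\hat\Lambda\mid\G_m]\ge S_m\ge|\hat p_m|,\qquad\text{and}\qquad \E[\hat\Lambda\mid\G_m]=S_m\ \text{ on }\{m\le\nu\}.
\end{equation}
We have $S_\nu=|\hat p_\nu|$ and $\theta^0_\nu=0$. So the player empties all her resources in round $\nu$ and spends nothing afterwards. Let $\varsigma$ be the sign of $\hat p_\nu$, with $\varsigma=1$ if $\hat p_\nu=0$. By \eqref{eq:fixed} and \eqref{eq:dominate},
\begin{equation}\label{eq:discrete}
\E\sum_m\big[(\hat\Lambda+\hat G_m)\Delta^+_m+(\hat\Lambda-\hat G_m)\Delta^-_m\big]=0,\qquad \E[\hat\Lambda-\varsigma\hat G_\nu]=0 .
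\end{equation}
Next, $\hat\Lambda^2\le2\sum_md_m\sum_{l\ge m}d_l$, so
\[
\E\hat\Lambda^2\le2\,\E\sum_md_mS_m\le2\,\E\big[\hat\Lambda\max_mS_m\big].
\]
Since $S_m\le\E[\max_l|\hat G_l|\mid\G_m]$, the Cauchy--Schwarz and Doob inequalities yield
\begin{equation}\label{eq:energy}
\|\hat\Lambda\|_{L^2}\le4\,\big\|\max_m|\hat G_m|\big\|_{L^2}.
\end{equation}

\smallskip
{\bf Step 4} returns to continuous time. Let $\xi$ carry out the $2N$ moves of round $m$, in their given order, at distinct deterministic times in $[m\delta,(m+1)\delta)$. Then $\xi$ is admissible and $\int_0^\infty|\xi_t-\hat\xi_t|\,dt\le\bar y\delta$. With $\rho:=(\nu+1)\delta$ we have $R^i(Y_\rho)=0$. Since $A$ has no zero column, $Y_\infty=0$.

Put $\Psi_s:=e^{-\alpha s}(\max_l|g^l(U_s)|+K\bar y)$ and
\[
\mathcal E:=K\int_0^\infty e^{-\alpha s}|U_s-\hat U_s|\,ds+K\bar y\delta+\delta\sup_s\Psi_s+\int_{n\delta}^\infty\Psi_s\,ds .
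\]
This variable does not depend on $\theta$. Choosing $\delta$ small, then $n$ large, and then $Q$ close to the identity in mean square, we make $\|\mathcal E\|_{L^2}\le\min\{1,\eps/(2+2\bar y)\}$. Moreover,
\begin{equation}\label{eq:error}
|G_t-\hat G_m|\le\mathcal E\ \text{ if }|t-m\delta|\le\delta,\qquad\qquad |G_t|\le\mathcal E\ \text{ if }t\ge n\delta .
\end{equation}

Set $\Lambda:=\hat\Lambda+\mathcal E$. For $t\le n\delta$ take $m=\lceil t/\delta\rceil$. By \eqref{eq:error}, \eqref{eq:immersion} and \eqref{eq:dominate},
\[
\E[\Lambda\pm G_t\mid\F_t]\ge\E\big[\,\E[\hat\Lambda\pm\hat G_m\mid\G_m]\,\big|\,\F_t\big]\ge0 .
\]
For $t>n\delta$ we have $\Lambda\pm G_t\ge0$ directly. Thus $\Lambda$ defines a price. By \eqref{eq:slack}, \eqref{eq:discrete} and \eqref{eq:error},
\[
\D^i(\xi^i)\le2\bar y\,\E\mathcal E\le\eps,\qquad \E[\Lambda-\varsigma G_\rho]\le2\,\E\mathcal E\le\eps .
\]
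The $L^2$ bound follows from \eqref{eq:energy} and $|\hat G_m|\le\int_0^\infty\Psi_s\,ds+\mathcal E$. Finally, $\xi$ is an $\eps$-NE by Theorem \ref{thm:verification}.
\end{proof}

\subsection{NE for the $N$-player game}\label{sec:limit}

\begin{theorem}[NE for the $N$-player game $\pmb C$]\label{thm:main}
Assume {\bf H1$''$} and {\bf H2$''$}. Let $N,M\ge1$, let $A\in\{0,1\}^{N\times M}$ have no zero row or column, and let $(x,y)\in\R^N\times\R^M_+$. Then game $\pmb C$ has an NE $\xi$ on some basis. Moreover, each player $i$ has a positive price $\lambda^i$ and a stopping time $\rho^i$ with the following properties, where $C$ depends only on $\alpha,k,K,b,\sigma$ and $\bar y$.
\begin{enumerate}[label=(\roman*)]
\item The measure $d\xi^{i\pm}$ is carried by $\{p^i=\mp\lambda^i\}$. In particular, $\check\xi^i$ is the total variation of $\xi^i$.
\item $R^i(Y_{\rho^i})=0$, and $\PP(\rho^i>t)\le Ce^{-t/C}$ for all $t\ge0$.
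\item On $\{t\le\rho^i\}$, we have $\lambda^i_t=\operatorname*{ess\,sup}_{T\ge t}\E[\,|p^i_T|\mid\F_t]$, where $T$ ranges over stopping times.
\item Almost surely, $|g^i(X_t)|\le C$ for all $t\ge0$ with $R^i(Y_t)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1} extracts a limit. Apply Proposition \ref{prop:approx} with $\eps=1/n$, and mark the resulting objects by $n$. By Helly's theorem, the nondecreasing right-continuous functions $[0,\infty)\to[0,\bar y]$ form a compact subset of $L^1(e^{-t}dt)$. Convergence in this set implies convergence at every continuity point $t>0$ of the limit. The same holds for nonincreasing functions. We regard $\rho^{i,n}$ as a point of $[0,\infty]$.

By the last bound in \eqref{eq:approx}, the joint laws are tight. After passing to a subsequence and using Skorokhod's representation theorem, we may assume that a.s.
\[
(B^n,\xi^{n,\pm},Y^n,\Lambda^n,\rho^n,\varsigma^n)\longrightarrow(B,\xi^\pm,Y,\Lambda,\rho,\varsigma),
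\]
where $B^n\to B$ locally uniformly. By Lemma \ref{lem:closed}, the pair $(\check\xi,Y)$ is a.s.\ feasible.

The variables $\Lambda^n$ are bounded in $L^2$, so they converge in $L^1$. The positions $X^n$ converge a.e.\ and are bounded in $L^2(e^{-\alpha t}dt\otimes\PP)$, so they converge in $L^1(e^{-\alpha t}dt\otimes\PP)$. Therefore
\begin{equation}\label{eq:Gconv}
\E\sup_{t\in[0,\infty]}|G^{i,n}_t-G^i_t|\longrightarrow0 .
\end{equation}

\smallskip
{\bf Step 2} constructs the basis and the prices. Let
\[
\Theta_t:=\big(B_t,\ \xi^\pm_t,\ Y_t,\ (\varsigma^i1_{\{\rho^i\le t\}})_i\big),
\]
and define $\Theta^n$ in the same way. Let $(\F_t)$ be the usual augmentation of the filtration of $\Theta$. Then $\rho^i$ is a stopping time, and $\varsigma^i1_{\{\rho^i<\infty\}}$ is $\F_{\rho^i}$-measurable. Let $\mathbb T$ be the set of $t>0$ at which $\Theta$ is a.s.\ continuous. Its complement is countable, and $\Theta^n_t\to\Theta_t$ a.s.\ for $t\in\mathbb T$.

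Fix $t>0$. Let $\varphi$ be a nonnegative bounded continuous function of finitely many $\Theta_r$ with $r\in\mathbb T\cap[0,t]$. Let $\psi$ be a bounded continuous function on path space. Then
\[
\E[\varphi\,\psi(B_{t+\cdot}-B_t)]=\E[\varphi]\,\E[\psi(B)],\qquad\E[\varphi\,(\Lambda^i\pm G^i_t)]\ge0 .
\]
Indeed, both relations hold for every $n$, and they pass to the limit by Step 1. They extend to all nonnegative bounded $\varphi$ that are measurable with respect to $\sigma(\Theta_r:r\in\mathbb T\cap[0,t])$. By right-continuity, the completion of this $\sigma$-field contains $\F_s$ for every $s<t$.

Now let $t\downarrow s$. The first relation shows that $B$ is an $(\F_t)$-Brownian motion, so $\xi$ is an admissible profile on a basis. The second shows that $\lambda^i_s:=\E[\Lambda^i\mid\F_s]\ge|p^i_s|$, so $\lambda^i$ is a price.

\smallskip
{\bf Step 3} shows that no consumption escapes to infinity. By \eqref{eq:approx}, \eqref{eq:Gconv} and continuity of $G^i$ on $[0,\infty]$,
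\[
\E\Lambda^i\le\E[\varsigma^iG^i_{\rho^i}]=\E[\varsigma^ip^i_{\rho^i}]\le\E|p^i_{\rho^i}|\le\E\lambda^i_{\rho^i}=\E\Lambda^i .
\]
Hence $\lambda^i_{\rho^i}=|p^i_{\rho^i}|$. By Lemma \ref{lem:exhaust}, the price $\lambda^i$ is positive and $\rho^i$ has the tails stated in (ii).

Fix a sample point and a continuity point $t>\rho^i$ of $\Theta$. For large $n$ we have $t>\rho^{i,n}$, so $R^i(Y^n_t)=0$. Thus $R^i(Y_t)=0$, and \eqref{eq:conservation} gives
\begin{equation}\label{eq:mass}
\check\xi^{i,n}_\infty=\check\xi^{i,n}_t\longrightarrow\check\xi^i_t=\check\xi^i_\infty .
\end{equation}
Letting $t\downarrow\rho^i$ completes the proof of (ii). Since $A$ has no zero column, $Y_\infty=0$.

\smallskip
{\bf Step 4} concludes. By Step 1 and \eqref{eq:mass}, the last expression in \eqref{eq:slack} passes to the limit. So $\D^i(\xi^i)$ is the limit of the slacks of $\xi^{i,n}$, which is zero. Theorem \ref{thm:verification} shows that $\xi$ is an NE.

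Zero slack gives (i), and the two sets in (i) are disjoint because $\lambda^i>0$. Part (iii) holds because the martingale $\lambda^i$ dominates $|p^i|$ and meets it at $\rho^i$. If $R^i(Y_t)>0$, then $t<\rho^i$ by (ii), so (iv) follows from Lemma \ref{lem:exhaust}(c).
\end{proof}

Under H2$'$, part (iv) says that each player stays within a fixed distance of the center as long as she has access to fuel. This is the counterpart of the confinement to a polyhedron in \cite{GTX}. Part (i) corresponds to their gradient constraints, with $p^i$ and $\lambda^i$ as the discounted marginal values of position and fuel.

\section{Comparing with the Explicit Solution}\label{sec:compare}

In this section we assume H1$'$ and H2$'$, and take $N\ge2$. Put
\[
\kappa:=\frac{N-1}N,\qquad \tilde x^i:=x^i-\frac1{N-1}\sum_{l\ne i}x^l,
\]
so that $h^i(x)=h(\kappa\tilde x^i)$. For a one-dimensional Brownian motion $\tilde B$, let
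\begin{equation}\label{eq:uN}
u_N(z,r):=\min_{\check\zeta_\infty\le r}\E\int_0^\infty e^{-\alpha t}h\big(\kappa(z+\kappa^{-1/2}\tilde B_t+\zeta_t)\big)\,dt .
\end{equation}
We apply Theorem \ref{thm:potential} with one player. It shows that this value is the same on every basis and is strictly decreasing in $r$. It also shows that the optimal state process is unique and that every optimal control uses all the fuel.

Problem \eqref{eq:uN} is solved in \cite{BSW,K83}. In the notation of \cite[Section 4.1]{GTX},
\[
u_N(z,r)=p_N(z)+A_N(r)\cosh\big(z\sqrt{2\alpha\kappa}\big)\qquad\text{for }|z|\le f_N^{-1}(r),
\]
where the threshold $f_N^{-1}$ is positive and decreases from $f_N^{-1}(0)=x_0<\infty$. After a possible initial jump, the optimal control reflects the state at the thresholds given by the remaining fuel. If $|z|\ge x_0+r$, the initial jump uses all the fuel. The value assigned to player $i$ in \cite[Theorem 6.1]{GTX} is $u_N(\tilde x^i,R^i(y))$ on the region
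\[
\W_{NE}:=\{|\tilde x^i|<f_N^{-1}(R^i(y))\text{ for all }i\}\cup\{y=0\}.
\]

\subsection{Two players}\label{sec:two}

\begin{proposition}\label{prop:two}
Assume H1$'$ and H2$'$, and let $N=2$. For every $A$ and $(x,y)$ there is a $B$-adapted NE with $J^1=J^2=u_2(x^1-x^2,\bar y)$, in which $X^1-X^2$ is the optimal state process of \eqref{eq:uN}. No admissible profile gives either player a lower cost.
\end{proposition}

\begin{proof}
Both running costs equal $h((X^1-X^2)/2)$, and $\xi^1-\xi^2$ has variation at most $\bar y$. This gives the lower bound. Let $\zeta$ be optimal in \eqref{eq:uN} for $(x^1-x^2,\bar y)$. Player 1 carries out $\zeta$ until she has spent $R^1(y)$. Every remaining resource is available to player 2, who carries out the rest of $\zeta$ with the opposite sign. This profile is admissible and attains the bound, so it is an NE.
\end{proof}

For $\pmb{C_p}$ this is the value given in \cite{GTX}. For other networks it is the total fuel $\bar y$ that enters, in place of $R^i(y)$.

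We can now justify condition (F2). Consider $\pmb{C_d}$ with $N=2$, $y^1,y^2>0$ and $|x^1-x^2|>x_0+\bar y$. Suppose that there were an NE within the class of profiles with $\PP(\Delta\xi^1_t\Delta\xi^2_t\ne0)=0$ for all $t\ge0$. Any deviation, once delayed by $\delta$, belongs to that class for all but countably many $\delta$, and its cost converges as $\delta\downarrow0$. The profile would therefore be an NE in our sense. By Theorem \ref{thm:potential}(iii), $X^1-X^2$ would have a jump of size $y^1+y^2$ at time zero. This requires both players to jump at time zero, a contradiction.

\subsection{Three or more players}
We recall hypothesis H3 of \cite{GTX}. The state space is covered by sets $Q_1,\dots,Q_N$. At a point of $Q_i$ with positive resource levels and $|\tilde x^i|\ge f_N^{-1}(R^i(y))$, a map $\Pi$ moves player $i$ toward the mean of the others, until she reaches her threshold or runs out of fuel. Hypothesis H3 requires $\Pi$ to take values in $\overline{\W_{NE}}$.

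\begin{proposition}\label{prop:obstruction}
Assume H1$'$ and H2$'$, and let $N\ge3$.
\begin{enumerate}[label=(\alph*)]
\item Hypothesis H3 fails for every $A$ and every choice of $Q_1,\dots,Q_N$.
\item In $\pmb{C_p}$ with $y>0$, every admissible profile satisfies $J^i\ge u_N(\tilde x^i,y)$ for all $i$, with equality for at most one player.
\item In $\pmb{C_d}$ with $h(z)=z^2$, $x=0$ and $y\ne0$, every NE satisfies $\sum_iJ^i<\sum_iu_N(0,y^i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $x$ with $|\tilde x^i|>x_0$ for all $i$ and $|x^l-x^m|>2x_0$ for all $l\ne m$. Take every $y^j$ larger than $x_0+\max_i|\tilde x^i|$. The point $(x,y)$ lies in some $Q_i$, and $\Pi$ moves player $i$ by less than $|\tilde x^i|$. So some fuel remains.

At a point of $\overline{\W_{NE}}$ with nonzero fuel, any two positions satisfy
\[
|x^l-x^m|=\kappa|\tilde x^l-\tilde x^m|\le2x_0 .
\]
At least two players are not moved by $\Pi$, and they violate this bound.

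(b) The process $\tilde X^i$ has the form of the state in \eqref{eq:uN}, with $\zeta^\pm=\xi^{i\pm}+\frac1{N-1}\sum_{l\ne i}\xi^{l\mp}$. We have
\[
\check\zeta_\infty\le y-\frac{N-2}{N-1}\sum_{l\ne i}\check\xi^l_\infty\le y ,
\]
which gives the inequality. If equality holds, then $\zeta$ is optimal, so $\check\zeta_\infty=y$. Hence $\check\xi^l_\infty=0$ for $l\ne i$, and $\check\xi^i_\infty=y$. This can happen for only one $i$.

(c) Let $w(r)$ be the minimum of $\E\int_0^\infty e^{-\alpha t}(\tilde B_t+\zeta_t)^2dt$ over $\check\zeta_\infty\le r$. By Theorem \ref{thm:potential}, $w$ is strictly decreasing. By scaling, $u_N(0,r)=\kappa\,w(\sqrt\kappa\,r)$.

Let each player use the optimal control for $w(y^i)$, driven by her own noise. The positions are then independent. They are centered, by symmetry and uniqueness of the optimal state process. Therefore
\[
\E\sum_i\Big(X^i_t-\frac1N\sum_lX^l_t\Big)^2=\kappa\sum_i\E(X^i_t)^2 .
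\]
The total cost of this profile is $\kappa\sum_iw(y^i)$, which is less than $\kappa\sum_iw(\sqrt\kappa\,y^i)$. By Theorem \ref{thm:potential}(iii), every NE minimizes the total cost.
\end{proof}

By (a), Theorems 4.3, 5.1 and 6.1 of \cite{GTX} apply to no game with three or more players. By (b) and (c), their formula does not give the equilibrium values even for initial states in $\W_{NE}$, where no initial jump is prescribed. Parts (a) and (b) do not involve the notion of equilibrium, so they apply equally to feedback strategies.

\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
{\bf Step 1} removes the singular coefficient in (F1) by a change of coordinates. For $u\in[0,1]^N$ put
\[
\phi^j(u):=y^j\prod_{i:\,a_{ij}=1}u_i,\qquad \Phi:=\sum_j\phi^j .
\]
These functions are affine in each coordinate. They satisfy
\[
u_i\,\partial_i\phi^j=a_{ij}\phi^j,\qquad u_i\,\partial_i\Phi=R^i(\phi).
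\]
At resource levels $\phi(u)$, a move of player $i$ of size $s$ amounts to multiplying $u_i$ by $1-s/R^i(\phi(u))$. Conversely, lowering $u_i$ by $v$ is a move of size $v\,\partial_i\Phi(u)$.

Let $\mathcal K$ be the compact set of coordinatewise nonincreasing $1$-Lipschitz paths $u:[0,N]\to[0,1]^N$ with $u(0)=(1,\dots,1)$. To $u\in\mathcal K$ attach the curve
\[
\hat c^i(r):=-\int_0^r\partial_i\Phi(u)\,du_i,\qquad \hat Y(r):=\phi(u(r)).
\]
Each pair $(c^n,Y^n)$ is made of finitely many moves, so it takes its values on the curve of a polygonal path $u^n\in\mathcal K$. Along a subsequence, $u^n\to u$ uniformly and the derivatives converge weak-$*$. So the curves converge uniformly. Thus $(c_t,Y_t)$ lies on the curve of $u$ for a.e.\ $t$, and by right-continuity for all $t$.

The curve is monotone and $\sum_i\hat c^i+\sum_j\hat Y^j=\bar y$. Hence a point on it is determined by $\sum_i\hat c^i$. Put
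\[
r_t:=\max\Big\{r:\sum_i\hat c^i(r)=\sum_ic^i_t\Big\},\qquad r_{0-}:=0 .
\]
Then $t\mapsto r_t$ is nondecreasing and right-continuous, and $(c_t,Y_t)=(\hat c,\hat Y)(r_t)$.

\smallskip
{\bf Step 2} checks (F1). For a.e.\ $r$,
\[
(\hat Y^j)'=-\sum_i\frac{a_{ij}\hat Y^j}{R^i(\hat Y)}\,(\hat c^i)',\qquad 1_{\{R^i(\hat Y)=0\}}(\hat c^i)'=0 .
\]
To see this, compare $(\hat Y^j)'=\sum_i\partial_i\phi^j(u)\,u_i'$ with the right side term by term. Where $R^i(\hat Y)>0$, the terms agree by the identities of Step 1. Where $R^i(\hat Y)=0$, there are two cases. Either $u_i=0$, and then $u_i'=0$ a.e., or $\partial_i\Phi(u)=0$, and then every $\partial_i\phi^j(u)$ vanishes.

Restrict the measures $\hat c'\,dr$ and $\hat Y'\,dr$ to $[0,r_\infty)\setminus\bigcup_t[r_{t-},r_t)$. On this set, $r=r_{t(r)}$ with $t(r):=\inf\{t:r_t\ge r\}$. The images of the restricted measures under $r\mapsto t(r)$ are $dc^{\rm cont}$ and $dY^{\rm cont}$. This gives (F1).

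\smallskip
{\bf Step 3} checks (F2). Fix $t$, and consider the atomless measures $\mu_i:=-du_i$ on $[r_{t-},r_t]$. Let $\tilde\mu_1,\dots,\tilde\mu_N$ be any measures on this interval with the same masses, no two of which share an atom. Put
\[
\tilde u_i(r):=u_i(r_{t-})-\tilde\mu_i([r_{t-},r]),\qquad F_i(\tilde\mu):=\int\partial_i\Phi(\tilde u)\,d\tilde\mu_i .
\]
Then $F(\mu)=c_t-c_{t-}$.

Fix $l$ and all the measures except the $l$-th. The function $\partial_l\Phi$ does not involve $u_l$, and every other $\partial_i\Phi$ is affine in $u_l$. By Fubini's theorem, $F=v+\int f\,d\tilde\mu_l$ for a vector $v\in\R^N$ and a bounded Borel map $f$ into $\R^N$. The mean of a bounded random vector lies in the convex hull of any set in which the vector a.s.\ takes its values. So an atomless $\tilde\mu_l$ can be replaced, without changing $F$, by a finitely supported measure of the same mass that avoids any prescribed finite set.

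Start from $\mu$ and make this replacement for $l=1,\dots,N$, each time avoiding the atoms already chosen. The resulting path $\tilde u$ goes from $u(r_{t-})$ to $u(r_t)$ by finitely many changes of a single coordinate. By Step 1 these changes are moves, and the moves of player $i$ have total size $F_i=c^i_t-c^i_{t-}$. This is (F2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bank} P.~Bank. Optimal control under a dynamic fuel constraint. \emph{SIAM J. Control Optim.}, 44:1529--1541, 2005.

\bibitem{BSW} V.~E. Bene\v{s}, L.~A. Shepp, and H.~S. Witsenhausen. Some solvable stochastic control problems. \emph{Stochastics}, 4:39--83, 1980.

\bibitem{BS} D.~S. Bridge and S.~E. Shreve. Multi-dimensional finite-fuel singular stochastic control. In \emph{Applied Stochastic Analysis}. Springer, 1992.

\bibitem{CDGL} L.~Campi, T.~De Angelis, M.~Ghio, and G.~Livieri. Mean-field games of finite-fuel capacity expansion with singular controls. arXiv:2006.02074.

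\bibitem{CQ} X.~Chen and S.~Qian. Regularity of concave singular control value functions. arXiv:2609.23028.

\bibitem{CFR} M.~B. Chiarolla, G.~Ferrari, and F.~Riedel. Generalized Kuhn--Tucker conditions for $N$-firm stochastic irreversible investment under limited resources. arXiv:1203.3757.

\bibitem{D23} J.~Dianetti. Linear-quadratic-singular stochastic differential games and applications. arXiv:2304.09033.

\bibitem{DF20} J.~Dianetti and G.~Ferrari. Nonzero-sum submodular monotone-follower games: existence and approximation of Nash equilibria. arXiv:1812.09884.

\bibitem{DF23} J.~Dianetti and G.~Ferrari. Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls. arXiv:2103.08487.

\bibitem{FH} G.~Fu and U.~Horst. Mean field games with singular controls. arXiv:1612.05425.

\bibitem{GTX} X.~Guo, W.~Tang, and R.~Xu. A class of stochastic games and moving free boundary problems. \emph{SIAM J. Control Optim.}, 60:758--785, 2022. arXiv:1809.03459.

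\bibitem{GX} X.~Guo and R.~Xu. Stochastic games for fuel followers problem: $N$ vs MFG. arXiv:1803.02925.

\bibitem{K83} I.~Karatzas. A class of singular stochastic control problems. \emph{Adv. in Appl. Probab.}, 15:225--254, 1983.

\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Methods of Mathematical Finance}. Springer, 1998.

\bibitem{Kruk} {\L}.~Kruk. Optimal policies for $n$-dimensional singular stochastic control problems. Part I: The Skorokhod problem. \emph{SIAM J. Control Optim.}, 38:1603--1622, 2000.

\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games Econom. Behav.}, 14:124--143, 1996.

\bibitem{Owen} G.~Owen. Multilinear extensions of games. \emph{Management Sci.}, 18:64--79, 1972.

\bibitem{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33:520--534, 1965.

\bibitem{TV} N.~Touzi and N.~Vieille. Continuous-time Dynkin games with mixed strategies. \emph{SIAM J. Control Optim.}, 41:1073--1088, 2002.

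\end{thebibliography}

\end{document}
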